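# A Short Proof of Validity for Weighted and Regularized Approximate Co-Sufficient Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate co-sufficient sampling (aCSS) tests a parametric model by resampling the data given a randomly perturbed estimator. Xie and Huang (2025) bounded its Type-I error by $\alpha+3\sigma e+\varepsilon+\delta$ when the copies are weighted and the estimator is subject to a nonlinear penalty or constraint. We give a short, self-contained proof of this theorem. One reweighting of the null distribution makes the p-value exactly valid, and the inequality $1+D\le\exp(D)$ transfers the guarantee back to the null. One block-triangular Jacobian gives the sampling densities for all the regularizers. The argument also lowers the constant 3 to 2.

**Keywords**: Goodness-of-fit test; Approximate sufficiency; Change of measure; Normal bundle; Importance sampling.

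## 1 Introduction

A goodness-of-fit test asks whether data $X\in\mathcal X$ are compatible with a parametric model:
$$
H_0:\ X\sim P_\theta\ \text{ for some }\theta\in\Theta\subseteq\mathbb R^d .
$$
Any statistic $T(X)$ can be calibrated by ranking it among its values on copies that are exchangeable with $X$ under $H_0$. Co-sufficient sampling produces such copies by conditioning on a sufficient statistic, but in many models this leaves nothing to resample.

Barber and Janson (2022) introduced aCSS, which conditions on a perturbed maximum likelihood estimator (MLE) and substitutes that estimator for the unknown parameter. Zhu and Barber (2023) allowed linear constraints and the lasso penalty. Xie and Huang (2025) allowed group and nonconvex penalties, smooth constraints, $\ell_p$ constraints and importance weights. Their main validity result, Theorem 3.1, is the subject of this paper.

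The existing proof is long. It derives the conditional density separately for each kind of regularizer (their Appendices D.1–D.3), with supporting arguments on active sets and Lagrange multipliers (E.3, E.4). It checks that the sampling density can be normalized (E.1), and treats the weights through a random permutation (E.2). It then bounds the expected total variation distance between the true and plug-in conditional laws, referring to Zhu and Barber for the last steps (C.1). We know of no other proof.

*Our contributions.* We prove the theorem, including the formulas for the sampling densities, without using any result from the aCSS literature.

1. We replace the comparison of conditional laws by one reweighting of the joint law. Its total mass is a single number, which is easy to bound because the data and the perturbation are independent. That bound also gives the normalizability that the theorem needs. This step simplifies the argument even without regularization.
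2. We obtain the three conditional densities from one calculation. It needs no minimal active sets and no separate proof of invariance to the multipliers.
3. We improve the constant. We also show by example that the theorem depends on the reading of one assumption and on the correction of one degenerate case of the density formula.

Several ingredients are borrowed. The Taylor expansion of the likelihood ratio comes from Barber and Janson (2022), in the form used by Zhu and Barber (2023). The weighted rank inequality and its symmetrization come from Harrison (2012). Solving the optimality conditions for the noise is the device of Zhou (2014), Zhou and Min (2016) and Tian Harris et al. (2016). The last of these is closest to our density calculation, since it already uses normal bundles and curvature Jacobians for convex programs. The underlying geometry is classical (Milnor, 1963, §6), and viewing a nonsmooth regularizer as a smooth function on a manifold follows Lewis (2002).

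Throughout, $\|\cdot\|$ is the Euclidean norm, $\nabla$ acts on $\theta$, and $\mathbb E[Y;A]=\mathbb E[Y1_A]$. For a symmetric matrix $B$, $\lambda_+(B)$ is the larger of $0$ and its top eigenvalue. An empty matrix is positive definite with determinant 1. Solvers, statistics, samplers and the events defining them are assumed measurable. All proofs are in the Appendix.

## 2 aCSS with a regularized MLE

### 2.1 Review: the perturbed estimator

Let $\Theta$ be open and convex. Each $P_\theta$ has a density $f(x;\theta)>0$ with respect to a $\sigma$-finite measure $\nu$, and $f$ is $C^2$ in $\theta$. For a twice differentiable function $\mathcal R$, put
$$
\mathcal L(\theta;x)=-\log f(x;\theta)+\mathcal R(\theta).
$$
Fix $\sigma>0$. Let $W\sim N(0,I_d/d)$ be independent of $X$, and write $\varphi$ for its density.

A solver $\hat\theta:\mathcal X\times\mathbb R^d\to\Theta$ attempts to minimize $\mathcal L(\theta;x)+\sigma w^\top\theta$ under a further penalty or constraint. The method conditions on
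$$
S=(\hat\theta,\hat g),\qquad \hat g(x,w)=\nabla\mathcal L(\hat\theta(x,w);x)+\sigma w. \tag{1}
$$
Given $x$, the only noise vector that can produce the value $s=(\theta,g)$ is
$$
w_x(s)=\{g-\nabla\mathcal L(\theta;x)\}/\sigma. \tag{2}
$$

### 2.2 One conditional density for all regularizers

The solver succeeds when it returns a strict second-order stationary point (SSOSP). Each case below specifies first-order conditions, a penalty term $r$, a multiplier term $\Gamma$ and a subspace $\mathcal T$.

**Definition 2.1 (SSOSP).** Let $g=\nabla\mathcal L(\theta;x)+\sigma w$. A feasible point $\theta$ is an SSOSP for $(x,w)$ if it meets the conditions of the relevant case and
$$
K:=U^\top\nabla^2\{\mathcal L(\cdot\,;x)+r+\Gamma\}(\theta)\,U\succ0,
$$
where the columns of $U$ are an orthonormal basis of $\mathcal T$.

**(a) Group penalty.** The penalty is $\sum_j\rho_j(\|\theta_{G_j}\|)$, where the groups $G_j$ partition the coordinates and each $\rho_j$ is $C^1$. Let $\mathcal A=\{j:\theta_{G_j}\ne0\}$. Let $r$ be the sum of the penalty terms indexed by $\mathcal A$, let $\Gamma=0$, and let $\mathcal T$ consist of the vectors supported on these groups. We require:

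- for $j\in\mathcal A$, that $\rho_j''(\|\theta_{G_j}\|)$ exists and $(g+\nabla r(\theta))_{G_j}=0$;
- for $j\notin\mathcal A$, that $\|g_{G_j}\|\le\rho_j'(0)$.

**(b) Smooth constraints.** There are finitely many constraints $c_i\le0$, possibly none, with each $c_i$ of class $C^2$. Let $\mathcal I$ be the set of $i$ for which $\theta$ is an accumulation point of feasible zeros of $c_i$. We require:

- that the gradients $\nabla c_i$, $i\in\mathcal I$, have constant rank near $\theta$;
- that $g+\nabla\Gamma(\theta)=0$ for some $\Gamma=\sum_{i\in\mathcal I}\lambda_ic_i$ with $\lambda_i\ge0$.

Here $r=0$ and $\mathcal T=\{\nabla c_i(\theta):i\in\mathcal I\}^\perp$.

**(c) $\ell_p$ constraint.** The constraint is $\sum_j|\theta_j|^p\le R_p$, with $0\le p<\infty$, $R_p>0$ and $0^0=0$. If it holds strictly, we require $g=0$ and take $r=\Gamma=0$ and $\mathcal T=\mathbb R^d$. Otherwise let $J$ be the support of $\theta$, and let $c_J(\vartheta)=\sum_{j\in J}|\vartheta_j|^p-R_p$. For some $\Gamma=\lambda c_J$ with $\lambda\ge0$, we require:

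- that $(g+\nabla\Gamma(\theta))_J=0$;
- for $j\notin J$, that $g_j$ lies in $\lambda\mathbb R$, $[-\lambda,\lambda]$ or $\{0\}$, according as $p<1$, $p=1$ or $p>1$.

Here $r=0$, and $\mathcal T$ consists of the vectors supported on $J$ and orthogonal to $\nabla c_J(\theta)$.

Let $\Omega$ be the set of $(x,w)$ for which $\hat\theta(x,w)$ is an SSOSP. Let $\mathcal X_s$ be the set of $x$ such that $(x,w)\in\Omega$ and $S(x,w)=s$ for some $w$. Define
$$
k(s;x)=\varphi(w_x(s))\,\det K\cdot1\{x\in\mathcal X_s\}. \tag{3}
$$

**Lemma 2.1 (Conditional density).** *In each of the cases (a)–(c), there is a $\sigma$-finite measure $m$ on $\Theta\times\mathbb R^d$ such that, for every $x$ and every measurable $h\ge0$,*
$$
\mathbb E\big[h(S(x,W));\,(x,W)\in\Omega\big]=\int h(s)\,k(s;x)\,m(ds).
$$
*Hence, if $X\sim P_{\theta_0}$, the law of $(X,S)$ restricted to the SSOSP event has density $f(x;\theta_0)k(s;x)$ with respect to $\nu\otimes m$.*

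Substituting the estimate for $\theta_0$ gives the target law of the copies:
$$
P(dx;s)\propto f(x;\theta)\,k(s;x)\,\nu(dx),\qquad s=(\theta,g). \tag{4}
$$

These are the definitions and densities of Xie and Huang (2025, Section 2.2 and Appendices A.1–A.2), with one correction. In case (c) with $p>0$ and $|J|=1$, we have $\mathcal T=\{0\}$ and $\det K=1$, whereas their formula keeps a $1\times1$ Hessian factor. Their algorithm calls for the plug-in conditional law, which by Lemma 2.1 is (4). Appendix A.2 shows that the theorem fails with the extra factor. Their requirement that this factor be positive may be kept, since our proofs apply with any measurable subset of $\Omega$ in place of $\Omega$.

## 3 Weighted aCSS and its approximate validity

### 3.1 Weighted copies

For each $s$, choose a distribution $Q(\cdot\,;s)$ that dominates $P(\cdot\,;s)$, and let $\mu(\cdot\,;s)=dP/dQ$. Choose also a sampler $\widetilde Q_M(\cdot\,;x,s)$ of $M$ copies, such that the input and the copies are exchangeable when the input has law $Q(\cdot\,;s)$.

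**Algorithm 1 (Weighted aCSS; Xie and Huang, 2025, Algorithm 2).**

(i) Draw $W$ and compute $S=S(X,W)$.

(ii) If $\hat\theta$ is not an SSOSP, return $\mathrm{pval}=1$. Otherwise set $\widetilde X^{(0)}=X$ and draw $\widetilde X^{(1)},\dots,\widetilde X^{(M)}$ from $\widetilde Q_M(\cdot\,;X,S)$.

(iii) Return
$$
\mathrm{pval}=\frac{\sum_{i=0}^M\mu(\widetilde X^{(i)};S)\,1\{T(\widetilde X^{(i)})\ge T(X)\}}{\sum_{i=0}^M\mu(\widetilde X^{(i)};S)}. \tag{5}
$$

If (4) cannot be normalized, the output may be defined arbitrarily.

**Lemma 3.1 (Exact validity under the target).** *Fix $s$. If $X\sim P(\cdot\,;s)$ and the copies are drawn from $\widetilde Q_M(\cdot\,;X,s)$, then (5) with $S=s$ satisfies $\operatorname{pr}(\mathrm{pval}\le\alpha)\le\alpha$ for all $\alpha\in[0,1]$.*

### 3.2 Approximate validity

Fix $\theta_0\in\Theta$ and let $X\sim P_{\theta_0}$. The constants $e$, $\delta$ and $\varepsilon$ may depend on $\theta_0$.

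**Assumption 3.1.** The event $\mathcal E=\{(X,W)\in\Omega,\ \|\hat\theta-\theta_0\|\le e\}$ has probability at least $1-\delta$.

**Assumption 3.2.** Let $H(\theta;x)=-\nabla^2\log f(x;\theta)$, and suppose that $\bar H=\mathbb E\,H(\theta_0;X)$ is finite. With suprema over $\{\theta\in\Theta:\|\theta-\theta_0\|\le e\}$, put
$$
\Delta_1=e^2\sup_\theta\lambda_+\big(\bar H-H(\theta;X)\big),\qquad
\Delta_2=e^2\sup_\theta\lambda_+\big(H(\theta;X)-\bar H\big).
$$
Then $\mathbb E\Delta_1\le\varepsilon$ and $\log\mathbb E\exp(\Delta_2)\le\varepsilon$.

These are Assumptions 3.1 and 3.2 of Xie and Huang (2025). We read their "largest eigenvalue in the positive direction" as $\lambda_+$. This reading is forced: Appendix A.1 shows that their bound is false for the signed top eigenvalue.

**Theorem 3.2.** *Suppose that Assumptions 3.1 and 3.2 hold. In each of the cases (a)–(c), for every statistic $T$ and every $\alpha\in[0,1]$, Algorithm 1 satisfies*
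$$
\operatorname{pr}(\mathrm{pval}\le\alpha)\le\alpha+2\sigma e+\varepsilon+\delta. \tag{6}
$$
*If $\eta:=\sigma e+\varepsilon/2<1$, then also*
$$
\operatorname{pr}(\mathrm{pval}\le\alpha)\le\frac{\alpha}{1-\eta}+\eta+\delta. \tag{7}
$$

Inequality (6) contains Theorem 3.1 of Xie and Huang (2025), which has $3\sigma e$ in place of $2\sigma e$.

The idea is to multiply the joint law of $(X,S)$ by $f(X;\hat\theta)/f(X;\theta_0)$. This turns the plug-in law (4) into the true conditional law, so the p-value becomes exactly valid. The same remains true after multiplying by any positive function of $S$, and Taylor's formula supplies one that makes the combined weight close to 1.

## 4 Discussion

The three parts of the argument are separate. The regularizer enters only through Lemma 2.1, the sampler only through Lemma 3.1, and the two assumptions only through the reweighting. In particular, any test of level $\alpha'$ under each $P(\cdot\,;s)$ can replace the weighted test, and (6) and (7) then hold with $\alpha'$ on the right. One example is the forward–backward MCMC test of Barber and Ramdas (2026), for which $\alpha'=2\alpha$.

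We have not treated the other theorems of Xie and Huang (2025), such as those on trimmed and quantile estimators, additive models and power.

# Appendix

Appendix A gives the two examples mentioned in the text, which the proofs do not use. Appendix B states two textbook facts. Appendices C, D and E prove Theorem 3.2, Lemma 2.1 and Lemma 3.1.

## A Additional results

Both examples use i.i.d. unweighted copies and $\mathcal R=0$.

### A.1 The positive part in Assumption 3.2 is needed

Let $X=(V,Y)$, where $V$ is uniform on $\{1-h,1+h\}$ and $Y\mid V\sim N(\theta,1/V)$. Without regularization, $\hat\theta=Y-\sigma W/V$ is always an SSOSP. Given $V$, it has law $N(\theta_0,\tau_V^2)$ with $\tau_V^2=1/V+\sigma^2/V^2$.

Take $\sigma=h^2$ and $e=h^{-1/8}$, and let $h\downarrow0$. Then $\sigma e=o(h)$, and Gaussian tails allow $\delta=o(h)$. Here $H(\theta;X)=V$. With signed eigenvalues, the two quantities bounded in Assumption 3.2 would be $0$ and $\log\cosh(e^2h)\le h^{3/2}/2$. The claimed bound would therefore be $\alpha+o(h)$.

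The plug-in law gives $V=v$ probability proportional to $1/\tau_v$. It thus gives $V=1-h$ probability $1/2-h/4+O(h^2)$. Take $T=-V$ and $\alpha=1/2-h/8$. For small fixed $h$, the rejection probability tends to $\operatorname{pr}(V=1-h)=\alpha+h/8$ as $M\to\infty$, which violates that bound.

### A.2 The correction in case (c) is needed

Take $d=p=R_p=1$, $\Theta=(0.9,1.1)$, $\theta_0=1$ and $\mathcal X=\{0,1,2\}$. With $a_1=1$ and $a_2=9$, let
$$
f(x;\theta)=0.45\exp\{(\theta-1)-a_x(\theta-1)^2/2\},\qquad x=1,2,
$$
and give the remaining mass, which is positive, to $x=0$.

The solver $\hat\theta\equiv1$ returns an SSOSP whenever $X\ne0$ and $\sigma W\le1$. Taking $\sigma$ and $e$ small therefore brings $3\sigma e+\varepsilon+\delta$ arbitrarily close to $0.1$.

At $\theta=1$, the points $x=1,2$ have equal likelihoods and equal scores. The extra Hessian factor $a_x$ would thus give $x=1$ sampling probability at most $0.1$. For $T=1\{x=1\}$, $\alpha=0.2$ and large $M$, the rejection probability would be close to $0.45$, while the bound is close to $0.3$.

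## B Technical tools

**Constant rank theorem** (Dieudonné, 1969, 10.3.1). If a $C^2$ map on an open subset of $\mathbb R^d$ has a derivative of constant rank, then its zero set is a $C^2$ submanifold. The tangent spaces are the kernels of the derivative.

**Change of variables** (Fremlin, 2001, 263D). Let $\mathcal N$ be a $d$-dimensional $C^1$ submanifold of a Euclidean space, and let $E\subseteq\mathcal N$ be Borel. If $\psi:\mathcal N\to\mathbb R^d$ is injective on $E$ and differentiable at each point of $E$, then for measurable $h\ge0$,
$$
\int_{\psi(E)}h(w)\,dw=\int_Eh(\psi(z))\,|\det d\psi_z|\ \mathrm{vol}(dz).
$$
The determinant is taken in orthonormal bases. The cited theorem treats subsets of $\mathbb R^d$. This form follows by cutting $E$ into countably many pieces, each inside a chart.

## C Proof of the main result

*Proof of Theorem 3.2.* If $\eta\ge1$, then (6) is trivial, so assume $\eta<1$.

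**Step 1: Choose the weight.** For $s=(\theta,g)$, write $u=\theta-\theta_0$ and set
$$
b(s)=u^\top\{\nabla\mathcal R(\theta)-g\}+\tfrac12u^\top\bar Hu,\qquad
D=\log\frac{f(X;\hat\theta)}{f(X;\theta_0)}-b(S).
$$
Since $\Theta$ is convex, Taylor's formula at $\theta$ gives
$$
\log\frac{f(x;\theta)}{f(x;\theta_0)}=u^\top\nabla\log f(x;\theta)+\int_0^1t\,u^\top H(\theta_0+tu;x)\,u\,dt .
$$
By (1), $\nabla\log f(X;\hat\theta)=\nabla\mathcal R(\hat\theta)-\hat g+\sigma W$. With $u=\hat\theta-\theta_0$, it follows that
$$
D=\sigma u^\top W+\int_0^1t\,u^\top\{H(\theta_0+tu;X)-\bar H\}u\,dt .
$$
Hence, on $\mathcal E$,
$$
-\sigma e\|W\|-\Delta_1/2\ \le\ D\ \le\ \sigma e\|W\|+\Delta_2/2. \tag{8}
$$

**Step 2: Bound its mass.** Let $Z=\mathbb E[\exp(D);\mathcal E]$. We have $\|W\|\le(1+\|W\|^2)/2$, and $d\|W\|^2\sim\chi^2_d$ is independent of $\Delta_2$. Jensen's inequality gives $\mathbb E\exp(\Delta_2/2)\le\exp(\varepsilon/2)$. So (8) yields
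$$
Z\le\exp\Big(\frac{\sigma e}2\Big)\Big(1-\frac{\sigma e}d\Big)^{-d/2}\exp\Big(\frac\varepsilon2\Big)
\le\frac1{(1-\sigma e)(1-\varepsilon/2)}\le\frac1{1-\eta}. \tag{9}
$$
The middle inequality uses $\exp(a)\le1/(1-a)$ and $(1-a/d)^d\ge1-a$ for $0\le a<1$.

**Step 3: Apply exact validity.** Reweight the probability measure by $\exp(D)1_{\mathcal E}$. The new measure has finite mass $Z$. Under it, by Lemma 2.1, $(X,S)$ has density
$$
\exp\{-b(s)\}\,1\{\|\theta-\theta_0\|\le e\}\cdot f(x;\theta)\,k(s;x).
$$
The factors before the dot do not involve $x$. So for almost every $s$ under the new measure, (4) can be normalized and is the conditional law of $X$ given $S=s$. The weight is a function of $(X,W)$, so the copies still have conditional law $\widetilde Q_M(\cdot\,;X,S)$. Applying Lemma 3.1 given $S$ and integrating, we obtain
$$
\mathbb E\big[\exp(D);\ \mathcal E\cap\{\mathrm{pval}\le\alpha\}\big]\le\alpha Z. \tag{10}
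$$

**Step 4: Remove the weight.** On $\mathcal E$, (8) gives
$$
1\le\exp(D)-D\le\exp(D)+\sigma e\|W\|+\Delta_1/2 .
$$
The last two terms are nonnegative. Their sum has mean at most $\eta$, since $\mathbb E\|W\|\le1$. Integrating over $\mathcal E\cap\{\mathrm{pval}\le\alpha\}$ and using (10), we get
$$
\pi:=\operatorname{pr}(\mathrm{pval}\le\alpha)\le\alpha Z+\eta+\delta .
$$
With (9), this proves (7). Finally, (7) gives $(1-\eta)\pi\le\alpha+\eta+\delta$. Adding $\eta\pi\le\eta$ proves (6). ∎

## D Proof of the conditional density

*Proof of Lemma 2.1.*

**Step 1: Place the SSOSPs on manifolds.** Classify the points $\theta$ into finitely many types, and attach a set $\mathcal M\subseteq\Theta$ to each type.

| Case | Type of $\theta$ | Points of $\mathcal M$ |
|---|---|---|
| (a) | $\mathcal A$ | those whose set of nonzero groups is $\mathcal A$ |
| (b) | $\mathcal I$ and the locally constant rank | common zeros of the $c_i$, $i\in\mathcal I$, near which their gradients have that rank |
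| (c), strict inequality | a single type | all of $\Theta$ |
| (c), equality | $J$ | zeros of $c_J$ with support $J$ |

The points of a given type form a Borel subset of $\mathcal M$; in (b) this uses that sets of accumulation points are closed. Each $\mathcal M$ is a $C^2$ submanifold, with tangent space $\mathcal T$ at points of its type. This is clear in the first and third rows. In the other two it follows from the constant rank theorem, applied within $\mathbb R^J$ in the last row. The function $r$ depends only on the type and is $C^1$ near $\mathcal M$.

At an SSOSP, $\nabla r$ is differentiable, and we may assume that
$$
\Gamma\text{ is }C^2\text{ near }\theta,\qquad\Gamma=0\text{ on }\mathcal M,\qquad g+\nabla r(\theta)+\nabla\Gamma(\theta)=0. \tag{11}
$$
Indeed, only the last equation can fail, and only in coordinates that vanish on $\mathcal M$. Adding a linear function of those coordinates to $\Gamma$ repairs it without changing $K$.

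It suffices to treat one type and then add the resulting measures.

**Step 2: Parametrize the noise.** Consider the normal bundle
$$
\mathcal N=\{(\theta,n):\theta\in\mathcal M,\ n\text{ is normal to }\mathcal M\text{ at }\theta\}.
$$
It is a $d$-dimensional $C^1$ submanifold of $\mathbb R^{2d}$: where $\mathcal M$ is a $C^2$ graph $\{(y,q(y))\}$, its normal vectors are $(-q'(y)^\top\xi,\ \xi)$, so $\mathcal N$ is a $C^1$ graph over $(y,\xi)\in\mathbb R^d$.

Fix $x$ and put $\ell=\mathcal L(\cdot\,;x)+r$. For $z=(\theta,n)\in\mathcal N$, define
$$
\iota(z)=(\theta,\ n-\nabla r(\theta)),\qquad\psi(z)=w_x(\iota(z))=\{n-\nabla\ell(\theta)\}/\sigma .
$$
Let $E$ be the set of $z$ for which $\theta$ has the chosen type and $x\in\mathcal X_{\iota(z)}$. By (2), $S(x,\psi(z))=\iota(z)$ on $E$, so $\psi$ is injective there. By (11), $g+\nabla r(\theta)$ is normal to $\mathcal M$ at every SSOSP of this type. Therefore
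$$
\psi(E)=\{w:(x,w)\in\Omega,\ \hat\theta(x,w)\text{ has the chosen type}\}.
$$

**Step 3: Compute the Jacobian.** Fix $z=(\theta,n)\in E$ and take $\Gamma$ as in (11), so that $n+\nabla\Gamma(\theta)=0$. Complete $U$ to an orthogonal matrix $(U\ V)$.

Let $(\theta_t,n_t)$ be a $C^1$ curve in $\mathcal N$ that passes through $z$ at $t=0$ with velocity $(u,v)$. The vector $n_t+\nabla\Gamma(\theta_t)$ is normal to $\mathcal M$ at $\theta_t$, and it vanishes at $t=0$. Dividing by $t$ and letting $t\to0$ shows that $v+\nabla^2\Gamma(\theta)u$ is normal at $\theta$. Thus
$$
u=UU^\top u,\qquad U^\top v=-U^\top\nabla^2\Gamma(\theta)\,u. \tag{12}
$$
Since $\sigma\,d\psi_z(u,v)=v-\nabla^2\ell(\theta)u$, it follows that
$$
\sigma\begin{pmatrix}U^\top\\V^\top\end{pmatrix}d\psi_z(u,v)=
\begin{pmatrix}-K&0\\-V^\top\nabla^2\ell(\theta)U&I\end{pmatrix}
\begin{pmatrix}U^\top u\\V^\top v\end{pmatrix}.
$$
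Taking determinants gives
$$
|\det d\psi_z|=\sigma^{-d}\gamma(z)\det K, \tag{13}
$$
where $\gamma(z)$ is the absolute determinant of $(u,v)\mapsto(U^\top u,V^\top v)$ on the tangent space of $\mathcal N$ at $z$. The function $\gamma$ does not depend on the choice of orthonormal bases, is continuous on $\mathcal N$, and does not involve $x$. By (12), the map defining $\gamma(z)$ is injective, so $\gamma(z)>0$. Hence (13) also shows that $\det K$ does not depend on the choice of multipliers.

**Step 4: Change variables.** Restrict $\sigma^{-d}\gamma(z)\,\mathrm{vol}(dz)$ to the $z\in\mathcal N$ for which $\theta$ has the chosen type, and let $m$ be its image under $\iota$. This measure does not depend on $x$. It is $\sigma$-finite because $\iota$ is a homeomorphism onto its image. By Step 2, (13) and (3),
$$
\int_{\psi(E)}h(S(x,w))\varphi(w)\,dw
=\int_Eh(\iota(z))\,\varphi(\psi(z))\,(\det K)\,\sigma^{-d}\gamma(z)\,\mathrm{vol}(dz)
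=\int h(s)k(s;x)\,m(ds).
$$
Summing over the types proves the first assertion. The second follows from Tonelli's theorem and the independence of $X$ and $W$. ∎

## E Proof of exact validity

*Proof of Lemma 3.1.* Write $\mu_i=\mu(\widetilde X^{(i)};s)$ and $T_i=T(\widetilde X^{(i)})$ for $0\le i\le M$. Let
$$
A=\Big\{i:\ \sum_{j:\,T_j\ge T_i}\mu_j\le\alpha\sum_j\mu_j\Big\}.
$$
Then $\sum_{i\in A}\mu_i\le\alpha\sum_j\mu_j$. This is trivial if $A$ is empty. Otherwise it follows from the defining inequality for a member of $A$ with the smallest $T_i$.

Under $P(\cdot\,;s)$ we have $\mu_0>0$ almost surely, so $\mathrm{pval}\le\alpha$ exactly when $0\in A$. Let $\mathbb E_Q$ denote expectation when the input has law $Q(\cdot\,;s)$. Under that law the $M+1$ points are exchangeable and $\mathbb E_Q\mu_j=1$. Hence
$$
\operatorname{pr}(\mathrm{pval}\le\alpha)=\mathbb E_Q\big[\mu_0\,1\{0\in A\}\big]
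=\frac1{M+1}\,\mathbb E_Q\sum_{i\in A}\mu_i
\le\frac{\alpha}{M+1}\sum_{j=0}^M\mathbb E_Q\mu_j=\alpha .\qquad∎
$$
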